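# GLOBAL WORST CASE DESIGN OF SISO CONTROL SYSTEMS WITH CONNECTED BOUNDS, IN TIME POLYNOMIAL IN ACCURACY AND CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the design of a SISO compensator which must satisfy frequency domain gain bounds for every plant in a connected family. Suppose that, at each frequency, the compensator values allowed by the slightly relaxed bounds form a connected set, which need not be convex. It is shown that one can then either construct a compensator meeting the bounds within a factor $1+\varepsilon$, or establish that no compensator of any order meets them. The number of bit operations and template evaluations is polynomial in $1/\varepsilon$ and in a condition number of the data. For plants with uncertain gain, poles and zeros, with no zeros on the imaginary axis, the running time is also polynomial in the number of uncertain parameters. With unstructured uncertainty, the degree of the polynomial depends on the permitted sensitivity peak. If the allowed sets are disconnected, the bound is multiplied by the number of ways of passing through their components.

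## Introduction

A worst case design must satisfy its specifications at every frequency and for every plant that the model allows. Polak and Stimler [P1], following Horowitz and Sidi [H3], studied this problem for single-input single-output (SISO) plants with uncertain gain, poles and zeros and an unstructured multiplicative perturbation. The set of possible plant responses at one frequency is called a *template*. They made the constraints cheap to evaluate by enclosing each template in a magnitude-phase rectangle. Three difficulties remained. The enclosure is conservative. The resulting program is nonconvex, so a descent method may fail on a feasible problem. Finally, their infeasibility tests examine one frequency and one compensator structure at a time, and cannot decide whether the specifications are achievable at all.

These difficulties have been overcome for special kinds of uncertainty. An uncertain gain can be treated by Nevanlinna-Pick interpolation [T1]. Rantzer and Megretski [R1] found a convex formulation when the parameters range over a convex set and enter the characteristic polynomial affinely. Several uncertain poles and zeros do not enter in this way. For general templates, design methods either convexify the constraints [C1] or search globally over the coefficients of a fixed structure [F2, M2]. In [M2], efficient automatic loop shaping is described as an open problem.

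The closest earlier work is that of Helton and Marshall [H1]. They related nonconvex frequency domain design to the polynomial hulls studied by Forstnerič [F1] and Slodkowski [S1], and proved uniqueness of the optimum for smooth costs with connected, simply connected sublevel sets. See [W1] for an extension and [H2] for iterative algorithms. We know of no polynomial bound on the work needed to solve these nonconvex problems.

In this paper we obtain such a bound. We cover the unit disc with small patches, list on each patch the quadratic polynomials that a solution might resemble, and repeatedly delete those which have no match on a neighboring patch. Deletion of this kind is known as arc consistency [M1], and ordinarily gives only a necessary condition. We show that here the surviving polynomials lie in a polynomial hull. When the allowed sets are connected, Slodkowski's theorem then supplies an analytic solution.

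In Section 2 we formulate the problem and state the main result. In Section 3 we reduce the problem, by majorization, to one or more problems with connected allowed sets. In Section 4 we present the infeasibility test. In Section 5 we construct the compensator and apply the result to the plant model of [P1].

### Notation

$\mathbb D$ is the open unit disc and $\mathbb T$ is the unit circle.

$\hat{\mathbb C}$ is the Riemann sphere, with chordal metric $\sigma\le 1$.

$*$ denotes complex conjugation, and $\mathbb G=\mathbb Z+j\mathbb Z$.

$H^\infty$ is the algebra of bounded analytic functions on $\mathbb D$. A function $Q$ is *real* if $Q(z^*)=Q(z)^*$.

A *continuum* is a nonempty compact connected set.

$\mathrm{poly}(\cdot)$ denotes a polynomial whose degree and coefficients are absolute constants.

## 2. Design Problem Formulation

### 2.1. The Plant and Compensator

We use the variable $z=(1-s)/(1+s)$, so that frequencies are points $\zeta\in\mathbb T$. A real rational function is *stable* if it has no poles in $\overline{\mathbb D}$. Let the nominal plant be $P_0=n/d$, where $n,d,x,y$ are given stable functions with rational coefficients and $dx+ny=1$. The compensators that stabilize $P_0$ have the form [V1]

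$$C_Q=\frac{y+dQ}{x-nQ},\qquad Q\text{ stable}. \tag{2.1}$$

Uncertainty is described by templates $\mathcal T(\zeta)\subset\hat{\mathbb C}$. Each is a continuum containing $P_0(\zeta)$, and $\mathcal T(\zeta^*)=\mathcal T(\zeta)^*$.

By a *parametric family* we mean a family $P_\alpha=n_\alpha/d_\alpha$, $\alpha\in A$, which contains $P_0$. Here $A$ is a compact connected metric space, and $n_\alpha(z),d_\alpha(z)$ are real, analytic in $\mathbb D$, continuous on $A\times\overline{\mathbb D}$, and never both zero. The dependence on $\alpha$ is otherwise arbitrary.

### 2.2. Performance Requirements

Write a plant value as $p=p_1/p_0$ and a compensator value as $c=c_1/c_0$, with $(p_0,p_1)$ and $(c_0,c_1)$ unit vectors. The four closed loop gains are

$$(H_1,H_2,H_3,H_4)=\frac{(1,p,c,pc)}{1+pc}=\frac{(p_0c_0,\;p_1c_0,\;p_0c_1,\;p_1c_1)}{\Delta}, \tag{2.2}$$

where $\Delta=p_0c_0+p_1c_1$. Thus $\sum_i|H_i|^2=|\Delta|^{-2}$. Given positive weights with $W_i(\zeta^*)=W_i(\zeta)$, let

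$$J(\zeta,c)\triangleq\max_{p\in\mathcal T(\zeta)}\ \max_i\ W_i(\zeta)|H_i(p,c)|, \tag{2.3}$$

with the value $\infty$ if $\Delta=0$ for some $p$. We say that $C$ *meets level $t$* if it stabilizes $P_0$ and

$$J(\zeta,C(\zeta))\le t\qquad\forall\,\zeta\in\mathbb T. \tag{2.4}$$

The design requirement is level 1. It includes the robustness, noise rejection and disturbance saturation inequalities of [P1].

**Assumption 2.1.** An integer $M\ge2$, the *condition number*, is given such that:

(a) $n,d,x,y$ and their derivatives are bounded by $M$ on $\overline{\mathbb D}$;

(b) each $W_i$ is $M$-Lipschitz, and $1/M\le W_i\le M$;

(c) $\mathcal T(\cdot)$ is $M$-Lipschitz in the Hausdorff metric defined by $\sigma$.

**Assumption 2.2.** One of the following holds.

(P) The templates are the sets $\{P_\alpha(\zeta)\mid\alpha\in A\}$ of a parametric family, and $\sigma(P_\alpha(r\zeta),P_\alpha(\zeta))\le M(1-r)$ for all $\alpha$, $\zeta$ and $r\in[0,1]$. In this case we set $\kappa=1$.

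(S) The sensitivity is bounded by a given $\gamma\ge1$, i.e., $W_1\ge1/\gamma$. In this case we set $\kappa=M^{\gamma^2}$.

Case (S) places no further condition on the templates, and so admits unstructured uncertainty.

The next result is the usual zero exclusion argument. It shows that (2.4) ensures robust stability.

**Proposition 2.1.** Let $Q\in H^\infty$ satisfy $J(\zeta,C_Q(\zeta))\le2$ almost everywhere, and put $u=x-nQ$, $v=y+dQ$. If a parametric family satisfies $P_\alpha(\zeta)\in\mathcal T(\zeta)$ for all $\alpha,\zeta$, then every $\chi_\alpha=d_\alpha u+n_\alpha v$ is invertible in $H^\infty$.

*Proof:* Almost everywhere on $\mathbb T$ we have $|\Delta|\ge1/(4M)$, and hence
$$|\chi_\alpha|\ge\|(d_\alpha,n_\alpha)\|\,\|(u,v)\|/(4M).$$
Since $du+nv=1$ and $A$ is compact, the right side has a positive lower bound independent of $\alpha$. Thus the inverses which exist are uniformly bounded, and the set of $\alpha$ for which $\chi_\alpha$ is invertible is closed as well as open. It contains the nominal parameter, so it equals $A$. ¤

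### 2.3. Corridors and the Main Result

**Definition 2.1.** A *trace at level $t$* is a continuous map $c:\mathbb T\to\hat{\mathbb C}$ with $c(\zeta^*)=c(\zeta)^*$ and $J(\zeta,c(\zeta))\le t$ for all $\zeta$. Two traces are equivalent if, for every $\zeta$, their values lie in the same component of the *allowed set* $\{c\mid J(\zeta,c)\le t\}$. The equivalence classes are called *corridors*, and $\nu(t)$ is their number.

A trace is a curve drawn through the bounds on a Nichols chart, with no regard to causality or stability. If every allowed set is connected, then $\nu(t)\le1$, whatever the shapes of these sets. Components through which no trace passes do not affect $\nu(t)$.

A *data evaluation* returns $W_i(\zeta)$, $n(\zeta),d(\zeta),x(\zeta),y(\zeta)$ and a finite approximation of $\mathcal T(\zeta)$, to a requested accuracy.

**Theorem 2.2.** Suppose that Assumptions 2.1 and 2.2 hold, and let $1/\varepsilon$ be a positive integer. There is a deterministic algorithm which either

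(i) returns a real polynomial $Q$, of degree at most $\mathrm{poly}(\kappa M/\varepsilon)$, such that $C_Q$ is proper and meets level $1+\varepsilon$; or

(ii) reports correctly that no compensator, of any order, meets level 1.

It uses at most

$$\bigl(1+\nu(1+\varepsilon/2)\bigr)\cdot\mathrm{poly}(\kappa M/\varepsilon) \tag{2.5}$$

bit operations and data evaluations, each evaluation being to accuracy $1/\mathrm{poly}(\kappa M/\varepsilon)$.

No initial robust design is needed, and the compensators excluded in (ii) are not required to have any prescribed decay rate. The proof is completed in Section 5.

## 3. Majorization by Connected Costs

### 3.1. Regular Costs

A *cost* is a function $\Gamma:\mathbb T\times\mathbb C\to[0,3]$. For $t<3$, let $X^t=\{\Gamma\le t\}$, with fibers $X^t(\zeta)\subset\mathbb C$. A *selection at level $t$* is a function $Q\in H^\infty$ with $\Gamma(\zeta,Q(\zeta))\le t$ almost everywhere.

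**Definition 3.1.** Let $N\ge2$ be an integer. A cost is *$N$-regular* if:

(R1) $\Gamma(\zeta^*,w^*)=\Gamma(\zeta,w)$, $\Gamma$ is $N$-Lipschitz in each variable, and $\Gamma=3$ for $|w|\ge N$;

(R2) $\hat{\mathbb C}\setminus X^t(\zeta)$ is connected for all $\zeta$ and all $t<3$;

(R3) every selection $Q$ at a level $t\in[1,2]$ satisfies
$$\Gamma(\zeta,Q(z))\le t+N|z-\zeta|^{1/4}\qquad\forall\,\zeta\in\mathbb T,\ \forall\,z\in\mathbb D .$$

It is *connected* if every $X^t(\zeta)$, $t<3$, is connected or empty.

Property (R3) allows us to smooth any selection $Q$ at a level $t\in[1,2]$. For $0<\eta\le1$, put

$$\delta=(\eta/N)^4,\qquad f(z)=Q((1-\delta)z). \tag{3.1a}$$

Then $f$ is analytic on $|z|\le1+\delta$, and

$$|f(z)|\le N\ \text{ for }|z|\le1+\delta,\qquad \Gamma(\zeta,f(\zeta))\le t+\eta\quad\forall\,\zeta\in\mathbb T. \tag{3.1b}$$

For the design problem, define

$$\mu_z(w)=\frac{y(z)+d(z)w}{x(z)-n(z)w},\qquad \Gamma(\zeta,w)=\min\{3,\,J(\zeta,\mu_\zeta(w))\}. \tag{3.2}$$

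Since $\mu_\zeta$ is a Möbius map, we may regard traces and corridors as lying in the $w$-plane.

**Proposition 3.1.** Under Assumptions 2.1 and 2.2, the cost (3.2) is $N$-regular with $N=\mathrm{poly}(\kappa M)$.

*Proof:* Let

$$\phi(\zeta,p,c)=\min\{3,\ \max_iW_i(\zeta)|H_i(p,c)|\}. \tag{3.3}$$

One of the numerators in the last form of (2.2) has modulus at least $1/2$. Hence $\phi$ is unchanged when $|\Delta|$ is replaced by $\max\{|\Delta|,1/(6M)\}$, and so $\phi$ is $\mathrm{poly}(M)$-Lipschitz. The matrix of $\mu_z$ has determinant of modulus 1 and bounded, Lipschitz entries. Thus $\mu_z(w)$ is $\mathrm{poly}(M)$-Lipschitz from $\overline{\mathbb D}\times\mathbb C$ to $(\hat{\mathbb C},\sigma)$. Since
$$\Gamma(\zeta,w)=\max_{p\in\mathcal T(\zeta)}\phi(\zeta,p,\mu_\zeta(w)),$$
the Lipschitz bound in (R1) follows. This formula also approximates $\Gamma$ from one data evaluation. The symmetry is immediate.

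Put $(u,v)=(x-nw,\,y+dw)$. Then $du+nv=1$ and $xv-yu=w$. For $p=P_0(\zeta)$ we obtain
$$|\Delta|=\|(d,n)\|^{-1}\|(u,v)\|^{-1}\le2M^2/|w|.$$
Hence $\Gamma=3$ for $|w|\ge12M^3$.

For (R2), fix $\zeta$ and suppose that $X^t(\zeta)$ is nonempty. The points

$$w_p\triangleq\mu_\zeta^{-1}(-1/p),\qquad p\in\mathcal T(\zeta), \tag{3.4}$$

form a continuum containing $\infty=w_{P_0(\zeta)}$. Each function $H_i(p,\mu_\zeta(\cdot))$ is either constant or a Möbius map with its pole at $w_p$. A constant one violates no bound, since $X^t(\zeta)$ is nonempty. A nonconstant one violates its bound on a spherical disc containing $w_p$. The complement of $X^t(\zeta)$ is the union of these discs and the continuum (3.4), and is therefore connected.

Property (R3) is proved in Appendix 1. ¤

### 3.2. Majorization Along a Trace

Let $b:\mathbb T\to\mathbb C$ be $\Lambda$-Lipschitz, with $\Lambda$ an integer and $b(\zeta^*)=b(\zeta)^*$. Define

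$$\Gamma_b(\zeta,w)\triangleq\inf_{E}\ \max_{w'\in E}\Gamma(\zeta,w'), \tag{3.5}$$

where $E$ ranges over the paths from $b(\zeta)$ to $w$. Then $\Gamma_b\ge\Gamma$, so this is a majorization in the sense of [P1]. The next result shows that it loses nothing within the corridor of $b$.

**Proposition 3.2.** Let $\Gamma$ be $N$-regular. For $t<3$, the set $\{w\mid\Gamma_b(\zeta,w)\le t\}$ is the component of $X^t(\zeta)$ containing $b(\zeta)$, and is empty if there is no such component. The cost $\Gamma_b$ is connected and $N(1+\Lambda)$-regular.

*Proof:* For every $t'>t$, the component in question lies in one path component of the open set $\{\Gamma(\zeta,\cdot)<t'\}$. Hence $\Gamma_b\le t$ on it. Conversely, if $\Gamma_b(\zeta,w)\le t$, then $w$ and $b(\zeta)$ lie in one component of $X^{t'}(\zeta)$ for every $t'\in(t,3)$. These components decrease to a continuum in $X^t(\zeta)$. This proves the first assertion.

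Property (R1) follows by extending paths by line segments.

For (R2), let $E$ be a component of $X^t(\zeta)$, and suppose that $\mathbb C\setminus E$ has a bounded component $V$. By (R2) for $\Gamma$, $V\subset X^t(\zeta)$. Then $E\cup V$ is a larger connected subset of $X^t(\zeta)$, which is impossible.

For (R3), let $Q$ be a selection of $\Gamma_b$ at level $t$, and suppose that $t'=t+N|z-\zeta|^{1/4}<3$. Let $V=\{z'\in\mathbb D\mid|z'-\zeta|\le|z-\zeta|\}$. By (R3) for $\Gamma$, the closure of $Q(V)$ is a connected subset of $X^{t'}(\zeta)$. It contains the radial limit $Q(\zeta')$ for almost all $\zeta'$ near $\zeta$. For almost all $\zeta'$ close enough to $\zeta$, we have $\Gamma_b(\zeta,Q(\zeta'))\le t'$. Hence all of $Q(V)$ lies in the component containing $b(\zeta)$. ¤

We can evaluate $\Gamma_b$ to within $\theta$ at cost $\mathrm{poly}(N/\theta)$, given evaluations of $\Gamma$ and $b$. It suffices to solve the minimax path problem (3.5) on a square grid of mesh $\theta/(4N)$ covering $|w|\le N$, using values of $\Gamma$ accurate to $\theta/4$.

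### 3.3. Enumeration of the Corridors

**Proposition 3.3.** Let $\Gamma$ be the $N$-regular cost (3.2), and let $1/\eta\ge16$ be an integer. One can list $k\le\nu(1+8\eta)$ traces, each $\mathrm{poly}(N/\eta)$-Lipschitz, at cost $(1+k)\,\mathrm{poly}(N/\eta)$, with the following property. If $\Gamma$ has a real selection at level 1, then $\Gamma_b$ has a selection at level $1+13\eta$ for some listed $b$.

*Proof:* Put $\lambda=\eta/N$, $\delta=\lambda^4$, $m=4N/(\lambda\delta)$, and $\zeta_i=e^{j\pi i/m}$ for $0\le i\le m$. Let $\mathcal W$ consist of the points of $\lambda\mathbb G$ of modulus at most $N+1$. For $w\in\mathcal W$, compute $g_i(w)$ within $\eta$ of $\Gamma(\zeta_i,w)$.

Call $w_0,\dots,w_m\in\mathcal W$ a *chain* if $w_0$ and $w_m$ are real and

$$g_i(w_i)\le1+3\eta,\qquad|w_{i+1}-w_i|\le3\lambda. \tag{3.6}$$

Interpolate a chain linearly in the angle, and extend it to the lower half circle by conjugation. Since $\Gamma(\zeta_i,w_i)\le1+4\eta$ and the arcs have length at most $\lambda$, the result is a trace at level $1+8\eta$.

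For each $i$, form the graph on $\{w\in\mathcal W\mid g_i(w)\le1+10\eta\}$ in which points at distance at most $2\lambda$ are adjacent. Call its components *colors*. Each chain determines a word of $m+1$ colors.

Two grid points in the same component of $X^{1+8\eta}(\zeta_i)$ have the same color. Indeed, consider the closed squares of side $\lambda$, centered at grid points, which meet that component. Their union is connected, and their centers satisfy $g_i\le1+10\eta$. Consequently, chains with different words give inequivalent traces, and at most $\nu(1+8\eta)$ words occur.

Whether some chain has a given initial sequence of colors is a reachability question in the layered graph (3.6). A depth first search over initial sequences therefore lists one chain for each word, at the stated cost.

Now let $Q$ be a real selection at level 1, and define $f$ by (3.1a). Since $|f'|\le N/\delta$ on $\overline{\mathbb D}$, $f$ varies by at most $\lambda$ on each arc. Rounding the values $f(\zeta_i)$ to $\mathcal W$ therefore gives a chain $(w_i')$. Let $(w_i)$ be the listed chain with the same word, and let $b$ be its trace.

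For $\zeta$ between $\zeta_i$ and $\zeta_{i+1}$, join $b(\zeta)$ to $w_i$ by a segment, $w_i$ to $w_i'$ along graph edges, and $w_i'$ to $f(\zeta)$ by a segment. On this path $\Gamma(\zeta_i,\cdot)\le1+12\eta$, and hence $\Gamma(\zeta,\cdot)\le1+13\eta$. By symmetry, $\Gamma_b(\zeta,f(\zeta))\le1+13\eta$ on all of $\mathbb T$. ¤

## 4. A Complete Test for Infeasibility

The *polynomial hull* $\hat X$ of a compact set $X\subset\mathbb C^2$ consists of the points at which $|F|\le\max_X|F|$ for every polynomial $F$. We use the following published result.

**Theorem 4.1** (Slodkowski [S1]; see also [F1, H1]). Let $X\subset\mathbb T\times\mathbb C$ be compact, and let every fiber $X(\zeta)$ be a continuum with connected complement. If $(z_0,w_0)\in\hat X$ and $|z_0|<1$, then there exists $Q\in H^\infty$ with $Q(z_0)=w_0$ and $Q(\zeta)\in X(\zeta)$ almost everywhere. ¤

Let $\Gamma$ be $N$-regular, let $1/\eta$ be a positive integer, and let $1\le t\le2-5\eta$. Put

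$$\delta=(\eta/N)^4,\qquad h=\frac{\eta\delta^3}{10^6N^2},\qquad\tau=512N(h/\delta)^3,\qquad\rho=\frac{\eta}{3N}. \tag{4.1}$$

Substitution gives

$$\tau\le Nh/\delta,\qquad N^2h/\delta\le10^{-6}\eta,\qquad322\,\tau<\rho h^2. \tag{4.2}$$

The *nodes* are the points $a\in h\mathbb G$ with $|a|\le1+h$. Two nodes are *neighbors* if their distance is at most $3h$. If $|a|\ge1-2h$, we call $a$ a *boundary node* and put $\zeta_a=a/|a|$.

A *label* at $a$ is a polynomial

$$q(z)=q_0+q_1\frac{z-a}{h}+q_2\Bigl(\frac{z-a}{h}\Bigr)^2 \tag{4.3}$$

with $q_0,q_1,q_2\in\tau\mathbb G$, $|q_0|\le N+1$ and $|q_1|,|q_2|\le3Nh/\delta$. A label $q'$ at a neighbor of $a$ *supports* $q$ if the three coefficients of $q-q'$, in powers of $(z-a)/h$, have modulus at most $46\tau$. Thus, for $|z-a|\le2h$,

$$|q(z)-q_0|\le18Nh/\delta, \tag{4.4a}$$

$$|q(z)-q'(z)|\le322\,\tau\quad\text{if $q'$ supports $q$}. \tag{4.4b}$$

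**Algorithm 4.1.**

*Step 1.* List all labels at all nodes.

*Step 2.* For each label at a boundary node $a$, compute $\Gamma(\zeta_a,q_0)$ to within $\eta$. Delete the label if the computed value exceeds $t+3\eta$.

*Step 3.* While some label has no remaining support at some neighboring node, delete that label.

There are $\mathrm{poly}(N/\eta)$ labels, and each is deleted at most once. Hence the algorithm uses $\mathrm{poly}(N/\eta)$ bit operations and evaluations of $\Gamma$.

**Theorem 4.2.**

(a) If $\Gamma$ has a selection $Q$ at level $t$, then a label survives at the node 0. If $Q(0)$ is real, then a label with $q_0$ real survives there.

(b) If $\Gamma$ is connected and a label $q$ survives at the node 0, then $\Gamma$ has a selection $Q$ at level $t+5\eta$ with $Q(0)=q_0$.

*Proof:* (a) Define $f$ by (3.1a). At a node $a$, the $k$-th Taylor coefficient of $f$ in powers of $(z-a)/h$ has modulus at most $N(2h/\delta)^k$. Let $q^a$ be the quadratic Taylor polynomial, with each coefficient rounded to a nearest point of $\tau\mathbb G$. By (4.2), $q^a$ is a label. For $|z-a|\le4h$,

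$$|f(z)-q^a(z)|\le N\sum_{k\ge3}(8h/\delta)^k+(1+4+16)\tau\le23\tau. \tag{4.5}$$

If $a'$ is a neighbor of $a$, then $|q^a-q^{a'}|\le46\tau$ on $|z-a|\le h$. By Cauchy's inequalities, $q^{a'}$ supports $q^a$.

At a boundary node, (4.2), (4.4a) and (4.5) give $|f(\zeta_a)-q^a_0|\le\eta/N$. By (3.1b), $\Gamma(\zeta_a,q_0^a)\le t+2\eta$. Hence none of the labels $q^a$ is deleted in Step 2. Since they support one another, none is deleted in Step 3. Finally, $q_0^0$ is real if $f(0)=Q(0)$ is real.

(b) We surround each surviving label with a tube, so shaped that its rim lies strictly inside neighboring tubes. Let

$$D_a=\{z\in\overline{\mathbb D}\mid|z-a|\le2h\},\qquad R_a(z)=\rho\exp(2a^*z-|a|^2).$$

The function $R_a$ is analytic, and

$$|R_a(z)|=\rho\exp(|z|^2-|z-a|^2). \tag{4.6}$$

For each surviving label $q$ at $a$, define

$$Z_{a,q}=\{(z,w)\mid z\in D_a,\ |w-q(z)|\le|R_a(z)|\}. \tag{4.7}$$

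Let $Z$ be the union of these finitely many compact sets.

First consider a point $(\zeta,w)\in Z_{a,q}$ with $|\zeta|=1$. Then $a$ is a boundary node, and $\Gamma(\zeta_a,q_0)\le t+4\eta$ by Step 2. Also $|\zeta-\zeta_a|\le4h$ and $|w-q_0|\le18Nh/\delta+e\rho$. By (4.2), $\Gamma(\zeta,w)\le t+5\eta$. Thus

$$Z\cap(\mathbb T\times\mathbb C)\subset X^{t+5\eta}. \tag{4.8}$$

The graph of nodes is connected, so labels survive at every node. It follows from (4.8) that every fiber of $X^{t+5\eta}$ is nonempty.

Next, let $F$ be a nonconstant polynomial on $\mathbb C^2$, and let $\max_Z|F|$ be attained in $Z_{a,q}$. The maximizing point lies on the graph of $g=q+\theta R_a$ for some constant $|\theta|\le1$. The part of this graph over $D_a$ is contained in $Z_{a,q}$. Applying the maximum principle to $F(z,g(z))$, we find a maximizing point $(z_1,g(z_1))$ with $z_1\in\partial D_a$.

Suppose that $|z_1|<1$. Then $|z_1-a|=2h$. Choose a node $a'$ with $|z_1-a'|\le h$. It is a neighbor of $a$, so a surviving label $q'$ at $a'$ supports $q$. By (4.6) and (4.2),

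$$|R_{a'}(z_1)|-|R_a(z_1)|\ge\rho\,(e^{-h^2}-e^{-4h^2})\ge\rho h^2>322\,\tau.$$

Together with (4.4b), this gives $|g(z_1)-q'(z_1)|<|R_{a'}(z_1)|$. Hence $(z_1,g(z_1))$ is an interior point of $Z_{a',q'}$ in $\mathbb C^2$, and $|F|$ has a local maximum there. This is impossible, since $F$ is nonconstant.

Therefore $|z_1|=1$. By (4.8), $Z$ lies in the polynomial hull of $X^{t+5\eta}$. For a surviving label at the node 0, the point $(0,q_0)$ belongs to $Z$. The fibers of $X^{t+5\eta}$ are continua with connected complements, so Theorem 4.1 completes the proof. ¤

## 5. Construction of the Compensator

Theorem 4.2 yields one Taylor coefficient of a selection. We now find the others by repeating the test. They must be real. Since the allowed sets are not convex, we cannot arrange this by averaging a selection with its conjugate. We use instead the following lemma, proved in Appendix 2.

**Lemma 5.1.** If a connected regular cost has a selection at a level $t\in[1,2]$, then it has a selection at level $t$ whose value at 0 is real. ¤

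**Theorem 5.2.** Let $\Gamma$ be connected and $N$-regular. Let $1/\varepsilon$ be a positive integer and $1\le t\le2-\varepsilon$. With $\mathrm{poly}(N/\varepsilon)$ bit operations and evaluations of $\Gamma$, one can either find a real polynomial of degree at most $(4N/\varepsilon)^{12}$ which is a selection at level $t+\varepsilon$, or establish that there is no selection at level $t$.

*Proof:* Put $\delta_0=(\varepsilon/(4N))^4$, $m=\delta_0^{-3}$, $\eta=\varepsilon/(10m)$ and $t_k=t+5k\eta$. Given real numbers $\beta_0,\dots,\beta_{k-1}$ of modulus at most $N$, define

$$S_k(z)=\sum_{i<k}\beta_iz^i,\qquad\Gamma_k(\zeta,w)=\Gamma(\zeta,S_k(\zeta)+\zeta^kw). \tag{5.1}$$

We claim that $\Gamma_k$ is connected and $5(k+1)^2N^2$-regular. Its sublevel fibers are congruent to those of $\Gamma$, which gives connectedness and (R2). It is symmetric, and equals 3 for $|w|\ge(k+1)N$. For $|w|\le(k+1)N$, the map $z\mapsto S_k(z)+z^kw$ is $2(k+1)^2N$-Lipschitz on $\overline{\mathbb D}$. This gives (R1).

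If $Q_k$ is a selection of $\Gamma_k$ at a level $t'\in[1,2]$, then $S_k+z^kQ_k$ is a selection of $\Gamma$ at that level. Hence

$$\Gamma_k(\zeta,Q_k(z))\le t'+N|z-\zeta|^{1/4}+2(k+1)^2N^2|z-\zeta|.$$

Since $|z-\zeta|\le2$, this gives (R3) and proves the claim.

For $k=0,\dots,m-1$, run Algorithm 4.1 on $\Gamma_k$ at level $t_k$. Let $\beta_k$ be a real constant term of a label surviving at the node 0. If there is none for $k=0$, then Lemma 5.1 and Theorem 4.2(a) show that $\Gamma$ has no selection at level $t$.

Suppose that step $k$ succeeds. By Theorem 4.2(b), $\Gamma_k$ has a selection $Q_k$ at level $t_{k+1}$ with $Q_k(0)=\beta_k$. Then $\beta_k$ is a Taylor coefficient of a selection of $\Gamma$, so $|\beta_k|\le N$. Moreover, $(Q_k-\beta_k)/z$ is a selection of $\Gamma_{k+1}$ at level $t_{k+1}$. By Lemma 5.1 and Theorem 4.2(a), the next step also succeeds. No backtracking is needed.

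After $m$ steps, $S_m$ is a Taylor polynomial of a selection $Q$ of $\Gamma$ at level $t+\varepsilon/2$. Put $r=1-\delta_0$. By (R3), $\Gamma(\zeta,Q(r\zeta))\le t+3\varepsilon/4$. Since $r^m\le1/(m\delta_0)=\delta_0^2$,

$$|Q(r\zeta)-S_m(r\zeta)|\le Nr^m/\delta_0\le N\delta_0\le\varepsilon/(4N).$$

Thus $S_m(rz)$ is the required polynomial. ¤

*Proof of Theorem 2.2:* By Proposition 3.1, the cost (3.2) is $\mathrm{poly}(\kappa M)$-regular. Put $\eta=\varepsilon/16$. Proposition 3.3 lists at most $\nu(1+\varepsilon/2)$ traces $b$. By Proposition 3.2, we can apply Theorem 5.2 to each $\Gamma_b$, with level $1+13\eta$ and accuracy $\eta$. The total cost is bounded by (2.5).

If some compensator meets level 1, its parameter in (2.1) is a real selection at level 1. By Proposition 3.3, one of the runs then returns a polynomial. Hence report (ii) is correct when every run fails.

If a run returns $Q$, then $C_Q$ meets level $1+14\eta$, because $\Gamma\le\Gamma_b$. It remains to ensure that $C_Q$ is proper, i.e., that $x-nQ\ne0$ at $z=-1$. We have $|Q(-1)|\le N$ and $\max\{|x|,|n|\}\ge1/(2M)$. Hence, for at least one of $Q$ and $Q+\eta/N$, the value $|x-nQ|$ at $-1$ is at least $1/\mathrm{poly}(MN/\eta)$. One data evaluation identifies such a choice, and the level increases by at most $\eta$. ¤

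If the designer supplies a Lipschitz trace, the enumeration can be omitted. Proposition 3.2 and Theorem 5.2 then solve the problem globally within its corridor, at a cost independent of $\nu$.

We now return to the plant model of [P1],

$$P(s)=K\,\ell(s)\,\frac{\prod_i f_i(s)}{\prod_k g_k(s)}. \tag{5.2}$$

The gain $K$ lies in a positive interval. Each $f_i$ and $g_k$ is either $s+\xi$, with $\xi$ in a real interval, or $(s+\xi)(s+\xi^*)$, with $\xi$ in a rectangle. The parameters vary independently, and the quotient is proper. As in [P1], we form the templates by letting $\log\ell(j\omega)$ range over a frequency dependent rectangle containing 0.

Let $L$ bound the total bit length of the data and the moduli of the points in these last rectangles. We assume that the weights and the bounds on $\log\ell$ can be evaluated in polynomial time.

**Theorem 5.3.** Suppose that the model (5.2) satisfies Assumptions 2.1 and 2.2, and that no admissible finite zero lies on the imaginary axis.

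(a) The algorithm of Theorem 2.2, including its data evaluations, takes $(1+\nu(1+\varepsilon/2))\cdot\mathrm{poly}(L\kappa M/\varepsilon)$ bit operations.

(b) Suppose also that the poles and zeros are real, nonzero and equal in number, and that the phase varies by less than $\pi$ over each template. Suppose that, at levels $t\in[1,2]$, the bound on $H_1$ implies the other three bounds. Then $\nu(t)\le1$ for these $t$, and the running time is $\mathrm{poly}(L\kappa M/\varepsilon)$. ¤

The proof is in Appendix 3. In part (a) the poles may cross the imaginary axis. Part (b) covers robust disturbance rejection with any number of uncertain real poles and zeros. Its last hypothesis holds, for example, when $W_1\ge1/\gamma$, $1/B\le|p|\le B$ on the templates, and $W_2=W_3=W_4=1/(2B\gamma)$.

## 6. Conclusion

We have shown that worst case SISO design in the frequency domain does not need convexity in order to be tractable. Under Assumptions 2.1 and 2.2, connectedness of the allowed sets is enough. To any prescribed tolerance, the templates can be used without enclosure, the search is global, and failure proves that no compensator of any order meets the specifications.

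The result has limits. The bound is polynomial in $M$ and $1/\varepsilon$, not in their logarithms, and the exponents in our proof are far too large for practical use. The number of corridors may be large, and we claim no polynomial bound in that case. The compensator order is bounded but cannot be prescribed. The prefilter, pole placement and time domain constraints of [P1] are not treated.

## References

C1: Chait, Y., Chen, Q., and Hollot, C. V., "Automatic Loop-Shaping of QFT Controllers via Linear Programming," J. Dynamic Systems, Measurement, and Control, Vol. 121, 1999.

F1: Forstnerič, F., "Polynomial Hulls of Sets Fibered over the Circle," Indiana Univ. Math. J., Vol. 37, 1988.

F2: Fransson, C.-M., Wik, T., Lennartson, B., Saunders, M., and Gutman, P.-O., "Nonconservative Robust Control: Optimized and Constrained Sensitivity Functions," IEEE Trans. on Control Systems Technology, Vol. 17, No. 2, 2009.

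G1: Gutman, P.-O., Baril, C., and Neumann, L., "An Algorithm for Computing Value Sets of Uncertain Transfer Functions in Factored Real Form," IEEE Trans. on Automatic Control, Vol. 39, 1994.

H1: Helton, J. W., and Marshall, D. E., "Frequency Domain Design and Analytic Selections," Indiana Univ. Math. J., Vol. 39, 1990.

H2: Helton, J. W., and Merino, O., Classical Control Using $H^\infty$ Methods: Theory, Optimization, and Design, SIAM, 1998.

H3: Horowitz, I. M., and Sidi, M., "Synthesis of Feedback Systems with Large Plant Ignorance for Prescribed Time Domain Tolerances," Int. J. Contr., Vol. 16, 1972.

H4: Hörmander, L., An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.

M1: Mackworth, A. K., "Consistency in Networks of Relations," Artificial Intelligence, Vol. 8, 1977.

M2: Martínez-Forte, I., and Cervera, J., "Accelerated QFT Interval Automatic Loop Shaping Algorithm," Int. J. Robust and Nonlinear Control, 2021.

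P1: Polak, E., and Stimler, D. M., "Optimization-Based Design of SISO Control Systems with Uncertain Plant: Problem Formulation," Memo No. UCB/ERL M83/16, University of California, Berkeley, 1983.

R1: Rantzer, A., and Megretski, A., "A Convex Parameterization of Robustly Stabilizing Controllers," IEEE Trans. on Automatic Control, Vol. 39, 1994.

S1: Slodkowski, Z., "Polynomial Hulls in $\mathbb C^2$ and Quasicircles," Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), Vol. 16, No. 3, pp. 367-391, 1989.

T1: Tannenbaum, A., "Feedback Stabilization of Linear Dynamical Plants with Uncertainty in the Gain Factor," Int. J. Contr., Vol. 32, 1980.

V1: Vidyasagar, M., Control System Synthesis: A Factorization Approach, MIT Press, 1985.

W1: Whittlesey, M. A., "Polynomial Hulls and $H^\infty$ Control for a Hypoconvex Constraint," arXiv:math/0001039, 2000.

## Appendix 1: Behavior of Selections Near the Circle

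We prove (R3) for the cost (3.2). Let $N_0=\mathrm{poly}(M)$ be the constant already obtained for (R1), and let $Q$ be a selection at level $t\in[1,2]$. Then $|Q|\le N_0$. If $\pi_z$ denotes harmonic measure on $\mathbb T$ at $z$, then

$$\int|\zeta'-\zeta|^2\,d\pi_z(\zeta')=2\,\mathrm{Re}(1-z\zeta^*)\le2|z-\zeta|. \tag{A1.1}$$

**Case (P).** By Proposition 2.1, each function $F_i(z)=H_i(P_\alpha(z),\mu_z(Q(z)))$ belongs to $H^\infty$. For almost all $\zeta'$,

$$|F_i(\zeta')|\le t/W_i(\zeta')\le t/W_i(\zeta)+2M^3|\zeta'-\zeta|.$$

Let $z=r\zeta$. The Poisson formula and (A1.1) give

$$\phi(\zeta,P_\alpha(z),\mu_z(Q(z)))\le t+2M^4\sqrt{2(1-r)}.$$

Replacing $P_\alpha(z)$ by $P_\alpha(\zeta)$, and $\mu_z$ by $\mu_\zeta$, changes the left side by at most $\mathrm{poly}(M)(1-r)$. Maximizing over $\alpha$, we obtain

$$\Gamma(\zeta,Q(r\zeta))\le t+\mathrm{poly}(M)\sqrt{1-r}.$$

For a general point $z=r\zeta_1$, we have $1-r\le|z-\zeta|$ and $|\zeta_1-\zeta|\le2|z-\zeta|$. Thus (R3) follows from (R1).

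**Case (S).** Fix $\zeta$ and $z$, put $w=Q(z)$, and suppose that $\Gamma(\zeta,w)=t+\eta$ with $\eta>0$. Let $t'=t+\eta/2<3$ and $\beta=\eta/(4N_0)$. For almost all $\zeta'$ with $|\zeta'-\zeta|\le\beta$, we have $Q(\zeta')\in X^{t+\eta/4}(\zeta)$. Let $E$ be the closed $\beta$-neighborhood of this set. Then $E\subset X^{t'}(\zeta)$.

Let $\Omega$ be the component of $\hat{\mathbb C}\setminus E$ containing $\infty$. Let $G$ be its Green's function with pole at $\infty$, extended by zero. We bound $G(w)$ from above and from below.

Since $E$ is a union of closed discs of radius $\beta$, $G$ is continuous and subharmonic on $\mathbb C$. Comparison with one of these discs gives $G\le\log(2N_0/\beta)\le2N_0/\beta$ on the disc of radius $N_0$ about 0. The boundary values of $G\circ Q$ vanish almost everywhere on the arc $|\zeta'-\zeta|\le\beta$. By (A1.1) and Chebyshev's inequality,

$$G(w)\le\frac{2|z-\zeta|}{\beta^2}\cdot\frac{2N_0}{\beta}=\frac{256N_0^4\,|z-\zeta|}{\eta^3}. \tag{A1.2}$$

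Let $\varrho$ be hyperbolic distance in $\Omega$, with curvature $-1$. If $\psi:\mathbb D\to\Omega$ is a covering map with $\psi(0)=\infty$, the minimum principle gives $G(\psi(\lambda))\ge-\log|\lambda|\ge1-|\lambda|$. Hence

$$G(w)\ge e^{-\varrho(w,\infty)}. \tag{A1.3}$$

By (R2), $\Omega$ contains the complement of $X^{t'}(\zeta)$. For $p\in\mathcal T(\zeta)$ and nonconstant $H_i(p,\cdot)$, define the Möbius map

$$g_{p,i}=\frac{t'}{W_i(\zeta)\,H_i(p,\mu_\zeta(\cdot))}.$$

It vanishes at the point $w_p$ of (3.4), and the disc $\{|g_{p,i}|<1\}$ lies in $\Omega$. By the Schwarz-Pick lemma, for $w'$ in this disc,

$$\varrho(w_p,w')\le\log\frac{1+|g_{p,i}(w')|}{1-|g_{p,i}(w')|}. \tag{A1.4}$$

Either $w=w_p$ for some $p$, or $|g_{p,i}(w)|\le t'/(t+\eta)$ for some $p$ and $i$. In both cases,

$$\varrho(w_p,w)\le\log(12/\eta). \tag{A1.5}$$

It remains to bound $\varrho(w_p,\infty)$. For template points $p,p'$, (2.2) gives

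$$|g_{p,1}(w_{p'})|\le3\gamma|1-p/p'|,\qquad|g_{p,2}(w_{p'})|\le3M|1/p-1/p'|,\qquad|g_{p,3}(w_{p'})|\le3M|p-p'|.$$

Cover $\hat{\mathbb C}$ by the two cells $|p|\le1/(12M)$ and $|p|\ge12M$, and by $O(\gamma^2\log M)$ cells which are closed squares of side $1/(12\gamma)$ in the coordinate $\log p$. If $p$ and $p'$ lie in one cell, one of the three bounds is at most $1/2$. By (A1.4), $\varrho(w_p,w_{p'})\le\log3$.

The template is connected. Hence any of its points can be joined to $P_0(\zeta)$ by a sequence of distinct cells in which consecutive cells share a template point. Therefore $\varrho(w_p,\infty)=O(\gamma^2\log M)$.

From (A1.3) and (A1.5) we obtain $G(w)\ge\eta M^{-O(\gamma^2)}$. Comparison with (A1.2) gives $\eta^4\le\mathrm{poly}(\kappa M)\,|z-\zeta|$, which is (R3). ¤

## Appendix 2: Selections Which Are Real at the Origin

*Proof of Lemma 5.1:* Let $Q$ be a selection at level $t$. Then $\tilde Q(z)=Q(z^*)^*$ is another. Both graphs lie in the polynomial hull $Y$ of $X^t$. By Theorem 4.1, it suffices to show that $Y$ meets $\{0\}\times\mathbb R$. Suppose that it does not.

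We use three standard facts [H4]:

1. A compact polynomially convex set has arbitrarily small neighborhoods which are open polynomial polyhedra.
2. A holomorphic function on the intersection of such a polyhedron with a complex hyperplane extends holomorphically to the polyhedron.
3. A holomorphic function on such a polyhedron is a limit of polynomials, uniformly on compact subsets.

Choose such a polyhedron $\Omega\supset Y$ disjoint from $\{0\}\times\mathbb R$. There is a holomorphic $F$ on $\Omega$ with $F(0,w)=1$ for $\mathrm{Im}\,w>0$ and $F(0,w)=0$ for $\mathrm{Im}\,w<0$. Since $\partial F/\partial w$ vanishes on $z=0$, the function $z^{-1}\partial F/\partial w$ is holomorphic on $\Omega$. Approximate it by polynomials, written as $\partial U_k/\partial w$, and put $F_k=F-zU_k$. Then $F_k(0,\cdot)=F(0,\cdot)$, and $\partial F_k/\partial w\to0$ uniformly on compact subsets of $\Omega$.

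Choose $\beta>0$ so that the closed $\beta$-neighborhood of $X^t$ lies in $\Omega$. Any two points of the continuum $X^t(\zeta)$ can be joined within its $\beta$-neighborhood by a polygon whose length is bounded in terms of $N$ and $\beta$ alone. It follows that the $H^\infty$ functions

$$z\mapsto F_k(z,Q(z))-F_k(z,\tilde Q(z))$$

tend to zero in norm. But $Q(0)$ and $\tilde Q(0)$ lie in opposite half planes, so each of these functions has modulus 1 at $z=0$. This is a contradiction. ¤

## Appendix 3: Templates of the Factored Plant

*Proof of Theorem 5.3:* (a) We must approximate a template to accuracy $1/k$ in time $\mathrm{poly}(LMk)$. As in [P1, G1], we use the fact that the logarithms of the factors add.

By Assumption 2.1(c), we may take $s=j\omega$ with $\omega$ finite and rational, of length $O(\log Mk)$. Enlarge $L$ to include this length and that of $k$. Every factor has modulus at most $2^{O(L)}$, and every numerator factor has modulus at least $2^{-O(L)}$. Hence there is a $\beta=2^{-O(L^2)}$ such that no zero parameter is within $2\beta$ of $\pm s$, while $|P(s)|\ge8k$ whenever a pole parameter is.

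Let $\theta=1/(100Lk)$. Subdivide each parameter set dyadically until each cell has diameter at most $\theta\max\{\beta,\mathrm{dist}(\text{cell},\pm s)\}$. This gives $O(L^2/\theta^2)$ cells per factor. Choose a rational representative in each cell. Cover the ranges of $\log K$ and $\log\ell$ by grids of mesh $\theta$.

Now replace every parameter by its representative. If no pole parameter was within $\beta$ of $\pm s$, each linear factor changes by a relative amount at most $\theta$. Otherwise, the old and new plant values both lie within $1/(8k)$ of $\infty$. If a representative makes a denominator vanish, record the value $\infty$ and discard that representative.

For the remaining representatives, the values of $\log P$ form a signed sum of $O(L)$ finite lists. Round their entries to $\theta\mathbb G$. All partial sums have modulus at most $\mathrm{poly}(L)$, so they take only $\mathrm{poly}(Lk)$ values. Adding the lists one at a time, removing duplicates, and exponentiating gives the template to the required accuracy.

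(b) Fix $\zeta$ and put $\lambda=W_1(\zeta)/t$. The template avoids 0 and $\infty$. The forbidden compensator values are

$$c=-v/p,\qquad|v-1|<\lambda,\quad p\in\mathcal T(\zeta). \tag{A3.1}$$

If $\lambda>1$, they form a bounded set which is star shaped about 0. Its complement is connected.

Let $\lambda\le1$. Then $|\arg v|<\pi/2$, so the forbidden phases lie in an interval of length less than $2\pi$. Hence some ray from 0 to $\infty$, including its endpoints, is allowed.

Consider any one factor of (A3.1): $v$, $K$, $\ell$, or a real pole or zero factor. Its phase ranges over an interval. For each phase its modulus ranges over an interval, and one such modulus can be chosen continuously in the phase. When the phase of $c$ is fixed, the phases of the factors range over a convex set. The factor values producing that phase therefore form a connected set, and the resulting values of $|c|$ form an interval.

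Thus each ray meets the forbidden set in an interval, possibly empty. Every allowed point is joined radially to 0 or to $\infty$, and these two points are joined by the allowed ray. The allowed set is connected, and so $\nu(t)\le1$. ¤
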